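# On the Welfare Cost of Weak Group-Strategyproofness in Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much welfare must a weakly group-strategyproof (WGSP) auction give up when $m$ identical units are sold to $n$ bidders with decreasing marginal values? The known bounds on the approximation ratio are $\sqrt2$ and $O(\log n)$. We settle the question up to a doubly logarithmic factor for mechanisms that give equal utility to bidders with equal bids, a class that contains all anonymous and all envy-free mechanisms. With $\mu=\min\{n,m\}$, every such WGSP mechanism with non-negative payments has ratio $\Omega(\log\mu/(\log\log\mu)^2)$, and ratio $O(\log\mu/\log\log\mu)$ is achievable. The lower bound assumes no auction format and no continuity. It holds for randomized mechanisms that are WGSP in expectation, and even when each bidder has a single private parameter. The main tool is an intermediate value theorem for the discontinuous utility functions of WGSP mechanisms.**

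## I. Introduction

In a multi-unit auction with decreasing marginal values, the Vickrey-Clarke-Groves (VCG) mechanism is truthful and maximizes welfare. It is also vulnerable to collusion: bidders who reduce their demands together can all gain, without exchanging any money. Weak group-strategyproofness forbids such deviations. It is one of the main attractions of the deferred-acceptance (DA) auctions of Milgrom and Segal [2] and of the obviously strategyproof (OSP) mechanisms of Li [4].

Gkatzelis, Markakis and Roughgarden [3] asked what this property costs. They gave a DA auction with approximation ratio $O(\log n)$, and showed that no deterministic WGSP mechanism has ratio below $\sqrt2$. That lower bound motivates the work of Fotakis, Soumalias and Patsilinakos [1], who use samples and distributional assumptions to bring the revenue of a WGSP mechanism close to the optimal welfare. It leaves open whether the worst-case cost is a small constant or grows with the market.

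The growing lower bounds that we know of concern other valuation classes, and they rely on a sequential protocol. Examples are those of Dütting, Gkatzelis and Roughgarden [5] for DA auctions and of Ron [6] for OSP mechanisms. For decreasing marginal values, Ron and Schoepflin [7] obtain a constant ratio with a lottery over OSP mechanisms, and note that the deterministic case is open. A general WGSP mechanism has no protocol for an adversary to play against, so a different kind of argument is needed.

We give such an argument for mechanisms that satisfy *equal treatment of equals* (ETE): two bidders with the same valuation receive the same utility. This is one of the weakest standard fairness axioms; see Kazumura, Mishra and Serizawa [8] for its use with unit-demand bidders. It allows equal bidders to receive different allocations. For example, VCG satisfies it under any tie-breaking rule. Our main result is the following.

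> *Every WGSP mechanism with non-negative payments that satisfies ETE has approximation ratio $\Omega\big(\log\mu/(\log\log\mu)^2\big)$, where $\mu=\min\{n,m\}$.*

To our knowledge, no bound above $\sqrt2$ was known even for deterministic anonymous mechanisms. The result extends to mechanisms that discriminate between equal bidders by a bounded amount. As a complement, we show that a simple bundling mechanism in the class has ratio $O(\log\mu/\log\log\mu)$.

Two questions remain open. A factor $\log\log\mu$ separates our bounds. More importantly, our proof needs equal treatment, so we do not improve on $\sqrt2$ for mechanisms that may discriminate arbitrarily. For those we show only that a constant ratio requires discrimination inside every set of bidders of some constant size.

### A. The setting

There are $n$ bidders and $m$ identical units. Bidder $i$ has a private non-decreasing valuation $v_i:\{0,\dots,m\}\to\mathbb R_{\ge0}$ with $v_i(0)=0$. It is *submodular*, meaning that $v_i(x+1)-v_i(x)$ is non-increasing in $x$. Utilities are quasilinear, and values have no a priori upper bound.

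Mechanisms may be randomized, in which case bidders and coalitions evaluate deviations by expected utility. This is different from asking that the mechanism be WGSP for each outcome of its coins. For deterministic mechanisms the distinction disappears.

### B. The main ideas

The proof has two parts. The interface between them is a *ladder*: a list of groups of bidders, each with a guaranteed utility per unit of value. Since payments are non-negative, each guarantee ties up part of the supply.

In the first part (Sections III and IV) we learn to change some bids while preserving a ladder. Such a change may destroy the guarantees of the other groups, so we let those groups raise their own bids in response. We need a profile at which all the responses are consistent. Brouwer's theorem is unavailable, because a bidder's utility can depend on the other bids in a discontinuous way. We show that weak group-strategyproofness can take the place of continuity.

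In the second part (Section V) we add groups one at a time. We arrange for a small set of bidders to have much higher values than everyone else while the ladder remains intact. A $\lambda$-approximate mechanism must serve this set, and we turn that service into a new guarantee. Roughly, each step ties up a further $1/(\lambda\log\lambda)$ fraction of the supply and divides the number of available bidders by a power of $\lambda$. Feasibility then forces $\log\mu=O(\lambda\log^2\lambda)$.

## II. Preliminaries

A *mechanism* maps each profile $\mathrm v$ of reported valuations to a possibly random allocation $(x_1,\dots,x_n)$ with $\sum_i x_i\le m$, and to expected payments $p_i(\mathrm v)$. **We assume throughout that $p_i(\mathrm v)\ge0$.** The truthful utility of bidder $i$ is $u_i(\mathrm v)=\mathbb E[v_i(x_i(\mathrm v))]-p_i(\mathrm v)$. A mechanism is:

- *WGSP* if there are no profile $\mathrm v$, non-empty coalition $S$ and profile $\mathrm v'$ agreeing with $\mathrm v$ outside $S$ such that $\mathbb E[v_i(x_i(\mathrm v'))]-p_i(\mathrm v')>u_i(\mathrm v)$ for all $i\in S$. In particular, a WGSP mechanism is truthful.
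- *ETE* if $v_i=v_j$ implies $u_i(\mathrm v)=u_j(\mathrm v)$.
- *individually rational* if $u_i(\mathrm v)\ge0$ always. The main theorem does not assume this.
- *$\lambda$-approximate* if its expected welfare is at least $\mathrm{OPT}(\mathrm v)/\lambda$ at every profile, where $\mathrm{OPT}$ is the optimal welfare.

The lower bound uses one family of valuations. Fix $\lambda\ge10^7$, which is large enough for all numerical estimates below, and put
$$\theta=1/\ln\lambda,\qquad \alpha=1-\theta .$$
Note that $\lambda^\theta=e$. We keep $\mu=\min\{n,m\}$ bidders and give the rest the zero valuation. Each remaining bidder has a *type* $t_i>0$ and the submodular valuation
$$v_i(x)=t_i\,(x/m)^\alpha. \tag{1}$$

At a type profile $t$, the *share* and the *rate* of bidder $i$ are
$$y_i(t)=\mathbb E\big[(x_i/m)^\alpha\big]\in[0,1],\qquad z_i(t)=\frac{u_i(t)}{t_i}=y_i(t)-\frac{p_i(t)}{t_i}.$$
Non-negative payments give $z_i\le y_i$. The expected welfare is $\sum_i t_iy_i$. By Jensen's inequality $y_i^{1/\alpha}\le\mathbb E[x_i]/m$, so
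$$\sum_i y_i^{1/\alpha}\le1. \tag{2}$$
By Hölder's inequality, every non-empty set $S$ of bidders therefore satisfies
$$\sum_{i\in S}y_i\le|S|^\theta\qquad\text{and}\qquad\min_{i\in S}y_i\le|S|^{-\alpha}. \tag{3}$$

The next result is used only for the upper bound.

**Theorem 2.1** (Demange and Gale [9], Leonard [10]): Suppose that heterogeneous items are sold to bidders with quasilinear utilities, and each bidder may receive at most one item. Then VCG charges the minimum Walrasian prices and is WGSP.

## III. WGSP Mechanisms - An Intermediate Value Theorem

In this section we prove a version of the Poincaré-Miranda theorem that needs no continuity. Its hypothesis says that the coordinates that move cannot all gain much more than they move. Utilities in a WGSP mechanism have this property, whether or not equals are treated equally, so the theorem may be useful elsewhere.

**Theorem 3.1:** Let $B=\prod_{j=1}^r[a_j,b_j]$, let $F:B\to\mathbb R^r$ and let $L>0$. Suppose that for every ordered pair of distinct points $t,t'\in B$ there is a coordinate $j$ with
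$$t_j\ne t'_j\qquad\text{and}\qquad F_j(t')-F_j(t)\le L\,|t'_j-t_j|. \tag{4}$$
Then for every $\eta>0$ there is a point $t\in B$ such that, for all $j$,
$$t_j<b_j\ \Rightarrow\ F_j(t)\ge-\eta,\qquad\quad t_j>a_j\ \Rightarrow\ F_j(t)\le0 .$$

### A. Making the hypothesis two-sided

We begin with a lemma about the Boolean cube. Its conclusion says that $x\mapsto x\oplus h(x)$ is the outmap of a unique sink orientation in the sense of Szabó and Welzl [12]. It is close to Richard's theorem on fixed points of Boolean networks [11]. We give a direct proof.

**Lemma 3.2:** Let $h:\{0,1\}^r\to\{0,1\}^r$. Suppose there are no distinct $x,x'$ such that $h_j(x)=0$ and $h_j(x')=1$ for every $j$ with $x_j\ne x'_j$. Then any distinct $x,x'$ have a coordinate $j$ with $x_j\neq x'_j$ and $h_j(x)=h_j(x')$.

*Proof.* To restrict $h$ to a face of the cube, fix some input coordinates and delete the same output coordinates. Restrictions inherit the hypothesis. Writing $|x|$ for the number of ones in $x$, let
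$$D(w)=\sum_{x:\,h(x)=w}(-1)^{|x|}.$$

We show by induction on $r\ge1$ that $D\equiv0$. For $r=1$ the hypothesis makes $h$ constant, and the claim follows. Let $r\ge2$, and let $w,w'$ differ only in coordinate $j$. Then $D(w)+D(w')$ is the difference of the corresponding sums for the faces $x_j=0$ and $x_j=1$, so it is zero. Hence $|D|$ is constant. If this constant were positive, $h$ would take both values $(0,\dots,0)$ and $(1,\dots,1)$, contrary to the hypothesis.

Now fix a non-empty set $S$ of coordinates. Applying the claim to each face whose free coordinates are $S$ gives
$$\sum_x(-1)^{\sum_{j\in S}(x_j+h_j(x))}=0 .$$
So for uniform $x$, all non-trivial Fourier coefficients of the distribution of $x\oplus h(x)$ vanish. This distribution is therefore uniform, and $x\mapsto x\oplus h(x)$ is a bijection. The same holds on every face. Two points violating the conclusion would have the same image on the face that they span. □

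**Lemma 3.3:** Under the hypothesis of Theorem 3.1, any distinct $t,t'\in B$ have a coordinate $j$ with $t_j\ne t'_j$ and $|F_j(t')-F_j(t)|\le 2^rL\,|t'_j-t_j|$.

*Proof.* Suppose not. Let $S$ be the set of coordinates in which $t$ and $t'$ differ. Let $V$ be the set of points that take each coordinate from $t$ or from $t'$, and identify $V$ with $\{0,1\}^S$.

For $j\in S$, the function $F_j$ takes at most $2^r$ values on $V$. So between $F_j(t)$ and $F_j(t')$ there is an open interval of length greater than $L|t'_j-t_j|$ that contains none of these values. Define $h_j$ on $V$ to be $1$ where $F_j$ is above this interval and $0$ where it is below.

By (4), $h$ satisfies the hypothesis of Lemma 3.2. But $h_j(t)\ne h_j(t')$ for every $j\in S$, a contradiction. □

### B. Solving locally and counting globally

The next lemma is an analogue of the existence and uniqueness theorem for complementarity problems with uniform P-functions (Moré [13]). It does not require joint continuity.

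**Lemma 3.4:** Let $P=\prod_{j=1}^r[c_j,d_j]$, let $H:P\to\mathbb R^r$ and let $0<\ell\le\ell'$. Suppose any distinct $t,t'\in P$ have a *witness*: a coordinate $j$ with $t_j\ne t_j'$ and
$$\ell\le\frac{H_j(t')-H_j(t)}{t'_j-t_j}\le\ell'.$$
Then exactly one $t\in P$ satisfies, for all $j$,
$$t_j<d_j\ \Rightarrow\ H_j(t)\ge0,\qquad\quad t_j>c_j\ \Rightarrow\ H_j(t)\le0. \tag{5}$$

*Proof.* If $t$ and $t'$ both satisfy (5) in coordinate $j$, then $j$ is not a witness for them. Indeed, $t_j<t'_j$ would give $H_j(t)\ge0\ge H_j(t')$. This proves uniqueness.

For existence we use induction on $r$. For fixed $t_{-r}$, the function $H_r$ is Lipschitz in $t_r$. By the one-dimensional intermediate value theorem, some value $t_r=\xi(t_{-r})$ satisfies (5) in coordinate $r$. This settles $r=1$.

For $r>1$, consider the map $t_{-r}\mapsto\big(H_j(t_{-r},\xi(t_{-r}))\big)_{j<r}$. By the first paragraph, $r$ is never a witness for two points on the graph of $\xi$. So this map satisfies the hypothesis in dimension $r-1$. Its solution, extended by $\xi$, satisfies (5) in all coordinates. □

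*Proof of Theorem 3.1.* Coordinates with $a_j=b_j$ impose no condition and may be deleted. Put $L'=2^rL$.

Cut each $[a_j,b_j]$ into an odd number of closed pieces of equal length at most $\eta/(2L')$. Give the pieces the alternating signs $+,-,\dots,+$. Let $\omega_j$ be the continuous function with $\omega_j(a_j)=0$ whose slope is $2L'\sigma$ on each piece of sign $\sigma$. Then $0\le\omega_j\le\eta$. Define
$$\Phi_j(t)=F_j(t)+\omega_j(t_j).$$

A *cell* is a product of pieces. On a cell with signs $\sigma_1,\dots,\sigma_r$, let $H_j=\sigma_j\Phi_j$. By Lemma 3.3, $H$ satisfies the hypothesis of Lemma 3.4 with $\ell=L'$ and $\ell'=3L'$. So every cell has exactly one solution of (5).

Count the solution of each cell with weight $\prod_j\sigma_j$. The signs in each coordinate sum to $1$, so the total weight is $1$. The total weight placed on a given point $t$ is $\prod_j N_j(t)$. Here $N_j(t)$ is the sum of the signs of those pieces that contain $t_j$ and for which $t$ satisfies (5) in coordinate $j$. Hence some point $t$ has $N_j(t)\ne0$ for all $j$. For this point, consider the position of each $t_j$:

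- If $t_j$ is interior to a piece, then $\Phi_j(t)=0$.
- If $t_j=a_j$, then $\Phi_j(t)\ge0$, because the first piece is positive.
- If $t_j=b_j$, then $\Phi_j(t)\le0$, because the last piece is positive.
- Otherwise $t_j$ separates a piece of sign $\sigma$ on its left from a piece of sign $-\sigma$ on its right. For both pieces, (5) reads $\sigma\Phi_j(t)\le0$. Their contributions cancel and $N_j(t)=0$, so this case does not occur.

Since $\Phi_j-\eta\le F_j\le\Phi_j$, the point $t$ is as required. □

## IV. Equal Treatment - Preserving Guarantees

In this section and the next, we fix a mechanism that is WGSP, ETE and $\lambda$-approximate on the valuations (1).

A *ladder* $\mathcal L$ is a possibly empty list $(G_1,g_1),\dots,(G_r,g_r)$. Its *rungs* $G_j$ are disjoint non-empty sets of bidders, and $0=g_0<g_1\le\dots\le g_r$. A profile $t$ *respects* $\mathcal L$ if, for every $j$:

- the members of $G_j$ have a common type, denoted $t(G_j)$;
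- their rate, which is common by ETE, is greater than $g_j$.

The next lemma completes the first part of the proof. It moves any set of bidders outside the rungs to a common type and keeps the ladder intact.

**Lemma 4.1:** Let $t$ respect $\mathcal L$, and let $C$ be a non-empty set of bidders outside the rungs. Let $s>0$ satisfy $s\ge t(G_j)$ for all $j$, and suppose that
$$\beta:=\min_{i\in C}\Big(y_i(t)-\frac{p_i(t)}{s}\Big)>g_r .$$
Then there is a profile respecting $\mathcal L$ in which the members of $C$ have type $s$ and rate at least $\beta$. All bidders outside $C$ and the rungs have the same types as in $t$.

*Proof.* For $\tau\in B=\prod_j[t(G_j),s]$, obtain the profile $t^\tau$ from $t$ by giving type $s$ to $C$ and type $\tau_j$ to each $G_j$. Let $U_j(\tau)$ be the common utility of the members of $G_j$ at $t^\tau$.

Let $\tau\ne\tau'$. At the true profile $t^\tau$, the rungs whose types differ could jointly report their types in $t^{\tau'}$. By WGSP, some member $i$ of such a rung $G_j$ does not gain. Therefore
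$$U_j(\tau)\ge\tau_j\,y_i(t^{\tau'})-p_i(t^{\tau'})\ge U_j(\tau')-|\tau_j'-\tau_j| .$$

Choose $\zeta_j$ strictly between $g_j$ and the rate of $G_j$ at $t$. Then $0<\zeta_j<1$, so $F_j(\tau)=U_j(\tau)-\zeta_j\tau_j$ satisfies (4) with $L=2$. Apply Theorem 3.1 with $\eta$ smaller than every $(\zeta_j-g_j)\,t(G_j)$. We obtain $\tau$ such that
$$\tau_j<s\ \Rightarrow\ U_j(\tau)>g_j\tau_j,\qquad\quad\tau_j>t(G_j)\ \Rightarrow\ U_j(\tau)\le\zeta_j\tau_j. \tag{6}$$
(For the empty ladder there is nothing to choose.)

Consider a rung that has moved, so that $\tau_j>t(G_j)$. Each of its members $i$ satisfies
$$U_j(\tau)<\tau_j\,z_i(t)\le\tau_j\,y_i(t)-p_i(t),$$
where the second inequality uses $p_i(t)\ge0$. Thus, with true type $\tau_j$, this bidder strictly prefers his outcome at $t$ to his outcome at $t^\tau$.

The members of $C$ have a common utility at $t^\tau$. If it were less than $\beta s$, they too would all strictly prefer their outcomes at $t$. Then $C$ and the rungs that moved could profitably report their types in $t$, contradicting WGSP. So the rate of $C$ at $t^\tau$ is at least $\beta$.

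It remains to check that $t^\tau$ respects $\mathcal L$. A rung with $\tau_j<s$ has rate greater than $g_j$ by (6). A rung with $\tau_j=s$ has the same rate as $C$ by ETE, and this is at least $\beta>g_r\ge g_j$. □

Suppose that some profile respects $\mathcal L$. For a non-empty set $K$ outside the rungs, define
$$\Gamma_{\mathcal L}(K)=\sup\Big\{\min_{i\in K}y_i(t)\ :\ t\text{ respects }\mathcal L\Big\}.$$
By (3), $\Gamma_{\mathcal L}(K)\le|K|^{-\alpha}$. The next statement converts shares into rates.

**Corollary 4.1.1:** Let $g_r<\gamma<\Gamma_{\mathcal L}(K)$ and $\varepsilon>0$. Then some profile respecting $\mathcal L$ gives the members of $K$ a common type $s$ and a rate greater than $\gamma$, and gives every bidder outside $K$ and the rungs a type at most $\varepsilon s$.

*Proof.* Take a profile respecting $\mathcal L$ with $\min_{i\in K}y_i>\gamma$. Apply Lemma 4.1 with $C=K$ and $s$ sufficiently large. □

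We also need the fact that nobody receives a large share at a price that a large group would find attractive.

**Lemma 4.2:** If the members of a non-empty set $G$ all have type $\sigma$ at $t$, then every $i\notin G$ satisfies $y_i(t)-p_i(t)/\sigma\le|G|^{-\alpha}$.

*Proof.* Change the type of $i$ to $\sigma$. By truthfulness, his rate is now at least $y_i(t)-p_i(t)/\sigma$. By ETE, every member of $G$ has the same rate, and so has a share at least this large. Now apply (3). □

## V. Submodular Bidders - Building a Long Ladder

This section is the second part of the proof. Put
$$\kappa=\frac{\theta}{8\lambda},\qquad\delta=\lambda^{-11},\qquad\Psi_{\mathcal L}(K)=\Gamma_{\mathcal L}(K)\,|K|^{1-\theta/2}.$$

### A. Using the approximation guarantee

The approximation ratio enters the proof only through the next lemma.

**Lemma 5.1:** Let $t$ respect $\mathcal L$. Let $W$ be a set of $f\ge1$ bidders outside the rungs, all of type $s$, and suppose that $\sum_{i\notin W}t_iy_i(t)\le sf^\theta/(4\lambda)$. If $K$ maximizes $\Psi_{\mathcal L}$ among the non-empty subsets of $W$, then
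$$\Gamma_{\mathcal L}(K)\,|K|^\alpha\ge\kappa\,(f/|K|)^{\theta/2}.$$

*Proof.* Since $f\le m$, we can give $\lfloor m/f\rfloor\ge m/(2f)$ units to each member of $W$. Hence $\mathrm{OPT}\ge sf^\theta/2$, and the approximation guarantee gives $\sum_{i\in W}y_i(t)\ge f^\theta/(4\lambda)$.

Comparing $K$ with the $c$ members of $W$ that have the largest shares, we see that the $c$-th largest share is at most $\Psi_{\mathcal L}(K)\,c^{\theta/2-1}$. Thus
$$\frac{f^\theta}{4\lambda}\le\Psi_{\mathcal L}(K)\sum_{c=1}^f c^{\theta/2-1}\le\Psi_{\mathcal L}(K)\cdot\frac2\theta\, f^{\theta/2}.$$
So $\Psi_{\mathcal L}(K)\ge\kappa f^{\theta/2}$. Dividing by $|K|^{\theta/2}$ proves the lemma. □

### B. Adding a rung

A *stage* is a pair $(\mathcal L,K)$, where $\mathcal L$ is a ladder respected by some profile and $K$ is a non-empty set outside its rungs. We require that $\gamma:=\Gamma_{\mathcal L}(K)>0$ and that the following conditions hold.

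- **(S1)** $\Psi_{\mathcal L}(K')\le\Psi_{\mathcal L}(K)$ for every non-empty $K'\subseteq K$.
- **(S2)** Every profile $t$ respecting $\mathcal L$ satisfies, for $1\le j<r$,
$$t(G_j)\le t(G_{j+1})\qquad\text{and}\qquad t(G_j)\,|G_j|^\theta\le\tfrac12\,t(G_{j+1})\,|G_{j+1}|^\theta .$$
- **(S3)** If $r\ge1$, then $\gamma\ge4|G_r|^{-\alpha}$ and $(|G_r|/|K|)^\theta\le\lambda^4$.

By (3) and (S3), every stage has $g_r\le\gamma/4$.

For the rest of this section, fix a stage with $k=|K|\ge\lambda^{11}$, and put
$$f=\lfloor\delta k\rfloor\ge1,\qquad g=(1-\lambda^{-5})\gamma .$$
For a set $W\subset K$ of size $f$, write $G=K\setminus W$. Let $\mathcal L_W$ be the ladder obtained by appending $(G,g)$ to $\mathcal L$. Every profile that respects $\mathcal L_W$ also respects $\mathcal L$. By (S1),
$$\Gamma_{\mathcal L}(G)\le\frac{\gamma}{1-\delta}\le(1+2\delta)\gamma. \tag{7}$$

We first show that the new rung keeps the older rungs far below it.

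**Lemma 5.2:** For every such $W$, every profile $t$ respecting $\mathcal L_W$ satisfies $t(G_j)\le4\lambda^{-5}\,t(G)$ for all $j\le r$.

*Proof.* By (S2) it suffices to treat $j=r\ge1$. By (7), some $i\in G$ has $y_i\le(1+2\delta)\gamma$. He also has $y_i\ge z_i>g$, so
$$p_i=t(G)\,(y_i-z_i)\le2\lambda^{-5}\gamma\,t(G).$$
If $t(G_r)>4\lambda^{-5}t(G)$, then
$$y_i-\frac{p_i}{t(G_r)}>g-\frac\gamma2>\frac\gamma4\ge|G_r|^{-\alpha},$$
which contradicts Lemma 4.2. □

Next we place $W$ far above the new rung.

**Lemma 5.3:** There are a set $W\subset K$ of size $f$ and a profile respecting $\mathcal L_W$ in which:

- the members of $W$ have a common type $s$;
- the members of $G$ have type at most $s/\lambda^2$;
- every bidder outside $W$ and the rungs of $\mathcal L_W$ has type at most $s/(8\lambda\mu)$.

*Proof.* Put $\varepsilon=1/(8\lambda\mu)$. Corollary 4.1.1 gives a profile $t$ respecting $\mathcal L$ in which $K$ has a common type $s$ and a rate greater than $(1-\delta)\gamma$. Bidders outside $K$ and the rungs have types at most $\varepsilon s$. Let $W$ consist of $f$ members of $K$ with the largest shares at $t$. Since $(1-\delta)\gamma>g$, the profile $t$ respects $\mathcal L_W$. There are two cases.

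*Case 1: every $i\in G$ has $y_i(t)\le(1+\lambda^{-8})\gamma$.* Here we move $G$ down. Each $i\in G$ pays $p_i=s(y_i-z_i)\le2\lambda^{-8}\gamma s$, so
$$y_i-\frac{p_i}{s/\lambda^2}\ge(1-\delta-2\lambda^{-6})\gamma>g .$$
By Lemma 5.2, all rungs of $\mathcal L$ have types at most $s/\lambda^2$. Apply Lemma 4.1 to $\mathcal L$ with $C=G$ and target type $s/\lambda^2$. The resulting profile respects $\mathcal L$ and gives $G$ a rate greater than $g$. It leaves the types of $W$ and of the remaining bidders unchanged, so it is as required.

*Case 2: some $i\in G$ has $y_i(t)>(1+\lambda^{-8})\gamma$.* Here we move $W$ up. All members of $W$ have shares at least as large as that of $i$, so
$$\gamma':=\Gamma_{\mathcal L_W}(W)>(1+\lambda^{-8})\gamma .$$
Apply Corollary 4.1.1 to $\mathcal L_W$ and $W$. We obtain a profile $t'$ respecting $\mathcal L_W$ in which $W$ has a common type $s'$ and a rate greater than $(1-\delta)\gamma'$. Bidders outside $W$ and the rungs have types at most $\varepsilon s'$. It remains to show that $\sigma:=t'(G)\le s'/\lambda^2$.

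Suppose that $\sigma>s'/\lambda^2$. By the definition of $\gamma'$, some $w\in W$ has $y_w(t')\le\gamma'$. His payment is then less than $\delta\gamma's'$, and
$$\beta:=y_w(t')-\frac{p_w(t')}{\sigma}>(1-\delta-\delta\lambda^2)\gamma'>(1-2\lambda^{-9})(1+\lambda^{-8})\gamma>(1+2\delta)\gamma .$$

By Lemma 5.2, all rungs of $\mathcal L$ have types at most $\sigma$ in $t'$. Apply Lemma 4.1 at $t'$ to the shorter ladder $\mathcal L$, with $C=\{w\}$ and target type $\sigma$. The resulting profile respects $\mathcal L$, and $w$ has type $\sigma$ and rate at least $\beta$ in it.

The members of $G$ still have type $\sigma$, because $G$ is not a rung of $\mathcal L$. By ETE their rates, and hence their shares, are all at least $\beta$. This contradicts (7). □

**Lemma 5.4:** For the set $W$ of Lemma 5.3, there is a set $K^+\subseteq W$ such that $(\mathcal L_W,K^+)$ is a stage and $\gamma^+=\Gamma_{\mathcal L_W}(K^+)$ satisfies
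$$\gamma^+\,|K^+|^\alpha\ge e^{-6}\kappa\,(k/|K^+|)^{\theta/2}. \tag{8}$$

*Proof.* We first verify (S2) for $\mathcal L_W$. Only the pair $G_r,G$ is new. Lemma 5.2 gives $t(G_r)\le t(G)$. Together with (S3) and $|G|\ge k/2$, it also gives
$$t(G_r)\,|G_r|^\theta\le4\lambda^{-5}\,t(G)\cdot\lambda^4k^\theta\le\tfrac12\,t(G)\,|G|^\theta .$$

Now consider the profile of Lemma 5.3. Since $k/f\le2\lambda^{11}$, we have $(k/f)^\theta\le e^{12}$. By (3) and (S2), the rungs of $\mathcal L_W$ contribute welfare at most
$$2\,t(G)\,|G|^\theta\le\frac{2e^{12}sf^\theta}{\lambda^2}\le\frac{sf^\theta}{8\lambda}.$$
The other bidders outside $W$ contribute at most $s/(8\lambda)$ in total. So Lemma 5.1 applies. Let $K^+$ maximize $\Psi_{\mathcal L_W}$ among the non-empty subsets of $W$. Then (S1) holds, and
$$1\ge\gamma^+\,|K^+|^\alpha\ge\kappa\,(f/|K^+|)^{\theta/2}. \tag{9}$$
This implies (8).

Finally, (9) gives both parts of (S3). First, $\gamma^+\ge\kappa f^{-\alpha}\ge4|G|^{-\alpha}$, because $(|G|/f)^\alpha\ge(\lambda^{11}/2)^{1/2}\ge4/\kappa$. Second,
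$$(|G|/|K^+|)^\theta\le e^{12}(f/|K^+|)^\theta\le e^{12}\kappa^{-2}\le\lambda^4 .\qquad\square$$

## VI. Combining the Two Parts

We now repeat the construction until few bidders are left, and add up the supply that the rungs consume.

**Theorem 6.1:** Let $\lambda\ge10^7$. If a mechanism with non-negative payments is WGSP, ETE and $\lambda$-approximate on the valuations (1), then
$$\ln\mu\le50\,e^{10}\,\lambda\ln^2\lambda .$$
Consequently, every WGSP and ETE mechanism with non-negative payments for submodular bidders has approximation ratio $\Omega\big(\log\mu/(\log\log\mu)^2\big)$.

*Proof.* Apply Lemma 5.1 to the empty ladder, with all $\mu$ bidders in $W$ and having the same type. This gives a stage with no rungs, whose set we call $K_1$. Apply Lemma 5.4 as long as the current set has at least $\lambda^{11}$ members. The sets shrink strictly, so we obtain stages with sets $K_1\supset\dots\supset K_T$ and $|K_T|<\lambda^{11}$.

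Let $k_0=\mu$ and $k_j=|K_j|$. Let $\gamma_j$ be the value of $\gamma$ at stage $j$, and put $M_j=k_j\gamma_j^{1/\alpha}$.

*Upper bound on $\sum_jM_j$.* The final ladder has $T-1$ rungs. They satisfy $|G_j|\ge(1-\delta)k_j$ and $g_j=(1-\lambda^{-5})\gamma_j$, so $|G_j|\,g_j^{1/\alpha}\ge M_j/2$. At a profile respecting this ladder, every member of $G_j$ has a share greater than $g_j$. Hence (2) gives $\sum_{j<T}M_j\le2$. Also $M_T\le1$ by (3). Therefore
$$\sum_{j=1}^TM_j\le3 .$$

*Lower bound on each $M_j$.* Lemma 5.1 for $j=1$, and (8) for $j>1$, give
$$M_j^\alpha\ge e^{-6}\kappa\,(k_{j-1}/k_j)^{\theta/2}.$$
Since $1\le1/\alpha\le1+2\theta$ and $\lambda^{-2}\le e^{-6}\kappa\le1$, we have $(e^{-6}\kappa)^{1/\alpha}\ge e^{-10}\kappa$. Thus
$$M_j\ge e^{-10}\kappa\,(k_{j-1}/k_j)^{\theta/2}\ge\frac{e^{-10}\,\theta^2}{16\lambda}\,\ln\frac{k_{j-1}}{k_j}.$$

Summing over $j$ gives $\ln(\mu/k_T)\le48e^{10}\lambda\ln^2\lambda$. Since $\ln k_T<11\ln\lambda$, the first claim follows.

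For the second claim, a mechanism with ratio $\rho$ is $\lambda$-approximate for $\lambda=\max\{\rho,10^7\}\le10^7\rho$. Either $\lambda\ge\ln\mu$, or the first claim gives $\ln\mu\le50e^{10}\lambda(\ln\ln\mu)^2$. □

*Remark:* The proof uses ETE only among the $\mu$ bidders with positive types, and these can be any bidders. Let $\lambda\ge10^7$ and $Q=\exp(50e^{10}\lambda\ln^2\lambda)$. If $m>Q$, then a $\lambda$-approximate WGSP mechanism must violate ETE inside every set of more than $Q$ bidders.

*Remark 2:* Relabeling the bidders uniformly at random makes the constant-ratio mechanism of [7] satisfy ETE. The result is still a lottery over deterministic WGSP mechanisms. Under ETE, Theorem 6.1 therefore separates such lotteries from mechanisms that are WGSP in expectation, by a nearly logarithmic factor.

A mechanism fitted to samples may use bidder-specific prices, and its guarantee may have additive error terms, as in [1]. In the worst case, neither feature helps if its effect is bounded.

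**Corollary 6.1.1:** Consider an individually rational WGSP mechanism with non-negative payments. Suppose that for every submodular profile $\mathrm v$, as $L\to\infty$:

1) $v_i=v_j$ implies $u_i(L\mathrm v)-u_j(L\mathrm v)=o(L)$;
2) the expected welfare at $L\mathrm v$ is at least $\mathrm{OPT}(L\mathrm v)/\rho-o(L)$.

Then $\rho=\Omega\big(\log\mu/(\log\log\mu)^2\big)$. The same holds with revenue in place of welfare in the second condition.

*Proof.* For each positive integer $L$, define a mechanism that runs the given one on $L\mathrm v$ and divides the payments by $L$. This mechanism is WGSP. For fixed $\mathrm v$, its distribution over allocations and its payments lie in a compact set independent of $L$, because individual rationality gives $0\le p_i\le v_i(m)$.

Take limits at all profiles along one non-principal ultrafilter on the positive integers. The limit mechanism has non-negative payments, satisfies ETE and is $\rho$-approximate. It is also WGSP: a violation consists of finitely many strict inequalities involving two profiles, and these would hold for some finite $L$. Now apply Theorem 6.1. The last claim follows because individual rationality bounds revenue by welfare. □

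This is a statement about guarantees that hold at every profile. It does not conflict with the distributional guarantees of [1].

## VII. Submodular Bidders - A Nearly Matching Mechanism

In this final section we show that Theorem 6.1 cannot be improved by more than a factor of order $\log\log\mu$. As in the unit bundling mechanisms of [1], bundle sizes are fixed in advance. As in the auction of [3], the supply is spread over geometrically decreasing sizes. The bidders then compete for the bundles. Assume $\mu\ge2$.

**Algorithm 1** Competitive Unit Bundling

1. Let $R\ge2$ be the least integer with $R^R\ge\mu$.
2. For $j=1,\dots,R$, form $n_j=\lfloor m/(Rb_j)\rfloor$ bundles of $b_j=\max\{1,\lfloor m/R^j\rfloor\}$ units each.
3. Sell the bundles by VCG, allowing each bidder at most one bundle.

**Theorem 7.1:** Algorithm 1 is deterministic, individually rational, WGSP and ETE, and has non-negative payments. Its approximation ratio is at most $4R=O(\log\mu/\log\log\mu)$.

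*Proof.* Each of the $R$ classes of bundles uses at most $m/R$ units, so the allocation is feasible. VCG is individually rational and has non-negative payments, and here it is WGSP by Theorem 2.1. A bidder's utility is his marginal contribution to the best assignment, which gives ETE.

Since $R\le\mu\le m$, we have $b_j\le m/R$, and so $n_j\ge m/(2Rb_j)$. With $b_0=m$, we also have $b_{j-1}\le2Rb_j$ for every $j\ge1$. Let $(x_i)$ be an optimal allocation of the units. We assign bidders fractionally to the classes.

- Suppose $x_i\ge b_R$. Let $j\ge1$ be the least index with $b_j\le x_i$, and assign $i$ to class $j$ with weight $x_i/(4Rb_j)$. This weight is at most $1/2$, because $x_i\le b_{j-1}$. By submodularity $v_i(b_j)/b_j\ge v_i(x_i)/x_i$, so the weighted value is at least $v_i(x_i)/(4R)$. These bidders place total weight at most $m/(4Rb_j)\le n_j/2$ on class $j$.
- Suppose $1\le x_i<b_R$. Assign $i$ to class $R$ with weight $1/(4R)$, which again gives value at least $v_i(x_i)/(4R)$. This case requires $b_R\ge2$, so $m>R^R\ge\mu$ and $\mu=n$. Then $n_R\ge R^{R-1}\ge n/R$, and these bidders add weight at most $n_R/4$.

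This fractional assignment is feasible and has value at least $\mathrm{OPT}/(4R)$. The bipartite matching polytope is integral, so the assignment chosen by VCG has at least this value. □

## VIII. References

1) D. Fotakis, E. Soumalias and P. Patsilinakos. Working Paper on Revenue Maximization in Generalized Deferred-Acceptance Auctions.
2) P. Milgrom and I. Segal. Deferred-Acceptance Auctions and Radio Spectrum Reallocation. ACM Conference on Economics and Computation, 2014.
3) V. Gkatzelis, E. Markakis and T. Roughgarden. Deferred-Acceptance Auctions for Multiple Levels of Service. ACM Conference on Economics and Computation, 2017, 21–38.
4) S. Li. Obviously Strategy-Proof Mechanisms. American Economic Review 107, 2017.
5) P. Dütting, V. Gkatzelis and T. Roughgarden. The Performance of Deferred-Acceptance Auctions. Mathematics of Operations Research 42, 2017, 897–914.
6) S. Ron. Impossibilities for Obviously Strategy-Proof Mechanisms. ACM-SIAM Symposium on Discrete Algorithms, 2024.
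7) S. Ron and D. Schoepflin. On the Power of Randomization for Obviously Strategy-Proof Mechanisms. arXiv:2502.11148, 2025.
8) T. Kazumura, D. Mishra and S. Serizawa. Equity in Auction Design with Unit-Demand Agents and Non-Quasilinear Preferences. arXiv:2602.16211, 2026.
9) G. Demange and D. Gale. The Strategy Structure of Two-Sided Matching Markets. Econometrica 53, 1985.
10) H. B. Leonard. Elicitation of Honest Preferences for the Assignment of Individuals to Positions. Journal of Political Economy 91, 1983.
11) A. Richard. Fixed Point Theorems for Boolean Networks Expressed in Terms of Forbidden Subnetworks. arXiv:1302.6346, 2013.
12) T. Szabó and E. Welzl. Unique Sink Orientations of Cubes. IEEE Symposium on Foundations of Computer Science, 2001.
13) J. J. Moré. Coercivity Conditions in Nonlinear Complementarity Problems. SIAM Review 16, 1974.
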